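# Proving the Off-Diagonal Rank Theorem for the Preconditioned Krylov Kernel by Counting Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The aim of this paper is to simplify the proof of the theorem that lets one compute $[Ax, MAx, AMAx, \dots, (MA)^k x]$ in a single round of communication. The theorem, due to Demmel, Hoemmen, Mohiyuddin and Yelick, assumes that the off-diagonal block rows and columns of $A$ and $M$, for a common partition, have ranks at most $r_A$ and $r_M$. It says that the matrices $(MA)^m$, $1\le m\le k$, differ from the corresponding products of diagonal blocks by corrections that share blockwise bases of width $k(r_A+r_M)$. The same holds for $A(MA)^m$, $0\le m<k$, with width $kr_A+(k-1)r_M$.

We prove the whole theorem, without lemmas, by counting the linear equations that keep a vector inside one block. The same equations show that each processor need broadcast at most $k(r_A+r_M)$ words, where the original one-round algorithm uses $2kr_A+(2k-1)r_M$. Their rank is the least possible message length among exact, deterministic, one-round algorithms with linear messages.

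## 1 Introduction

We want to explain as simply as possible why a preconditioned Krylov basis can be computed with one round of messages. The products $(MA)^m$ are typically dense, so sparsity is not the reason. Demmel, Hoemmen, Mohiyuddin and Yelick [5] showed that low off-diagonal rank is enough. Their Theorem 1, the one result of that report stated as a theorem, makes eight claims about the blocks of $(MA)^m$ and $A(MA)^m$.

Their proof builds bases for a single matrix, then for a product of two matrices, and then for powers, checking at each stage that the bases are nested. Later work on low-rank updates obtains related representations by expanding a difference of powers into a sum (see section 4). Both approaches compute what the off-diagonal blocks contribute to a product.

We ask instead when they contribute nothing. Take a vector stored on one processor. Keeping it there through a multiplication by $A$ takes at most $r_A$ linear equations, and through a multiplication by $M$ at most $r_M$. While it stays there, only diagonal blocks act on it. This observation and a transposition prove the theorem. The table shows what becomes of the original steps.

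| Step in [5] | In this paper |
|---|---|
| Factor the off-diagonal parts by SVDs (Lemma 5) | $A$ and $M$ are never factored; we project once, at the end |
| Expand the block rows and columns of a product (Lemma 6) | Count equations |
| Carry nested bases through the powers (Lemmas 6 and 7) | One set of equations covers all the shorter products |
| Treat the diagonal blocks separately (Lemmas 6 and 7) | All blocks are treated together |

Section 2 gives the idea for a tridiagonal matrix and then the general proof, which uses no outside results. Section 3, which the proof does not need, draws the consequences for communication. Section 4 compares the proof with earlier arguments. The theorem is known, and so is this way of counting in other subjects. To our knowledge its use for this theorem is new.

### 1.1 Notation and Conventions

Matrices are real; for complex matrices, read every transpose as a conjugate transpose. Fix a partition $n=n_1+\dots+n_p$. As in [5], an $n$-by-$n$ matrix $X$ has blocks $X_{ij}$, block diagonal part $X_{\rm diag}$, and off-diagonal part $X_{\rm off}=X-X_{\rm diag}$. Block row $i$ and block column $j$ of $X_{\rm off}$ are $X_{{\rm off},i*}$ and $X_{{\rm off},*j}$. Block $j$ of a vector $x$ is $x_{(j)}$, and it belongs to processor $j$.

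**Definition 1.1** ([5]). $X$ has *Property $S(r)$* if $\operatorname{rank}X_{{\rm off},i*}\le r$ and $\operatorname{rank}X_{{\rm off},*j}\le r$ for all $i$ and $j$.

If $X$ has Property $S(r)$, then so does $X^T$. We also spell out two conventions that the statement in [5] needs.

1. The *$i$-th block column space* of $X$ is the range of $X_{{\rm off},i*}$, and the *$j$-th block row space* is the range of $(X_{{\rm off},*j})^T$. The diagonal block must be left out, as $A=M=I$ shows.

2. An $n_j$-by-$d$ matrix $V$ is *orthonormal* if its first $\min(n_j,d)$ columns are orthonormal and any others are zero. This is the usual meaning whenever $d\le n_j$. Every subspace of $\mathbb R^{n_j}$ of dimension at most $d$ lies in the range of such a $V$, and $VV^T$ is the orthogonal projector onto that range.

## 2 Exploiting Vectors That Stay in One Block

### 2.1 1D Meshes

Let $A$ be tridiagonal and $M=I$, so that we may take $r_A=2$ and $r_M=0$. Let $x$ vanish outside a block $j$ with $n_j\ge 2k$. If the first $k$ and last $k$ entries of $x_{(j)}$ are zero, then $Ax,\dots,A^kx$ all vanish outside block $j$, and they can be computed from $A_{jj}$ alone. These $2k$ entries are the ones that Algorithm PA1 of [5] sends to the neighboring processors.

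Now let $M$ be block diagonal with dense blocks. One multiplication by $M$ can spread a vector over its whole block. But the vector can still leave only through its first or last entry, and only when it is multiplied by $A$. So it stays in block $j$ provided that the first and last entries of
$$(M_{jj}A_{jj})^m x_{(j)},\qquad m=0,\dots,k-1,$$
are zero. These equations are dense, but there are still only $2k$ of them, and their number is all that the proof uses.

### 2.2 General Matrices

The claims below are numbered as in [5].

**Theorem 1** (Demmel, Hoemmen, Mohiyuddin and Yelick). *Let $A$ and $M$ have Properties $S(r_A)$ and $S(r_M)$ for the same partition, let $k\ge1$, and put*
$$\rho=k(r_A+r_M),\qquad \sigma=kr_A+(k-1)r_M .$$
*There are orthonormal $n_i$-by-$\rho$ matrices $U_i,V_i$ and orthonormal $n_i$-by-$\sigma$ matrices $\hat U_i,\hat V_i$, for $i=1,\dots,p$, with the following properties.*

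*For $m=1,\dots,k$, with suitable $\rho$-by-$\rho$ matrices $T_{ij,m}$:*

1. *The range of $U_i$ contains the $i$-th block column space of $(MA)^m$.*
2. *The range of $V_j$ contains the $j$-th block row space of $(MA)^m$.*
3. *$((MA)^m)_{ij}=U_iT_{ij,m}V_j^T$ for $i\ne j$.*
4. *$((MA)^m)_{ii}=(M_{ii}A_{ii})^m+U_iT_{ii,m}V_i^T$.*

*For $m=0,\dots,k-1$, with suitable $\sigma$-by-$\sigma$ matrices $S_{ij,m}$:*

5. *The range of $\hat U_i$ contains the $i$-th block column space of $A(MA)^m$.*
6. *The range of $\hat V_j$ contains the $j$-th block row space of $A(MA)^m$.*
7. *$(A(MA)^m)_{ij}=\hat U_iS_{ij,m}\hat V_j^T$ for $i\ne j$.*
8. *$(A(MA)^m)_{ii}=A_{ii}(M_{ii}A_{ii})^m+\hat U_iS_{ii,m}\hat V_i^T$.*

**Proof:** Write $F_1,F_2,F_3,\dots$ for $A,M,A,\dots$ and $r_1,r_2,r_3,\dots$ for $r_A,r_M,r_A,\dots$. Put $D_t=(F_t)_{\rm diag}$ and
$$E_t=F_t\cdots F_1-D_t\cdots D_1 .$$
Let $\ell$ be $2k$ or $2k-1$, so that $d=r_1+\dots+r_\ell$ is $\rho$ or $\sigma$, respectively.

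*Count.* If $x$ vanishes outside block $j$, then so does $D_{t-1}\cdots D_1x$, and therefore
$$(F_t-D_t)\,D_{t-1}\cdots D_1x=C_{j,t}\,x_{(j)},\qquad C_{j,t}\equiv(F_t)_{{\rm off},*j}\,(F_{t-1})_{jj}\cdots(F_1)_{jj}. \tag{1}$$
Since $\operatorname{rank}C_{j,t}\le r_t$, there is an orthonormal $n_j$-by-$d$ matrix $V_j$ whose range contains the ranges of $C_{j,1}^T,\dots,C_{j,\ell}^T$.

Suppose also that $V_j^Tx_{(j)}=0$. Then (1) says that $F_t$ and $D_t$ agree on $D_{t-1}\cdots D_1x$ for every $t\le\ell$. So in $F_t\cdots F_1x$ we may replace $F_1$ by $D_1$, then $F_2$ by $D_2$, and so on, which gives $E_tx=0$. Thus $(E_t)_{ij}$ annihilates the orthogonal complement of the range of $V_j$:
$$(E_t)_{ij}=(E_t)_{ij}V_jV_j^T\qquad\text{for all } i,j \text{ and } 1\le t\le \ell. \tag{2}$$

*Transpose.* Now let $t\le\ell$ have the same parity as $\ell$. We have
$$((MA)^m)^T=(A^TM^T)^m,\qquad (A(MA)^m)^T=A^T(M^TA^T)^m ,$$
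and likewise for the block diagonal parts. So $E_t$ turns into $E_t^T$ when the pair $(A,M)$ is replaced by $(M^T,A^T)$ for even $\ell$, or by $(A^T,M^T)$ for odd $\ell$. Neither replacement changes $d$. Applying (2) to the new pair and transposing gives orthonormal $n_i$-by-$d$ matrices $U_i$ with $(E_t)_{ij}=U_iU_i^T(E_t)_{ij}$. Together with (2), this yields
$$(E_t)_{ij}=U_i\,\big[U_i^T(E_t)_{ij}V_j\big]\,V_j^T\qquad\text{for all } i,j. \tag{3}$$

The matrix $D_t\cdots D_1$ is block diagonal with blocks $(F_t)_{ii}\cdots(F_1)_{ii}$. Hence for $\ell=2k$ and $t=2m$, equation (3) is Claims 3 and 4, with $T_{ij,m}$ the matrix in brackets. For $\ell=2k-1$ and $t=2m+1$ it is Claims 7 and 8, with the bases renamed $\hat U_i,\hat V_j$ and with $S_{ij,m}$ in brackets. Finally, Claim 3 implies Claims 1 and 2, and Claim 7 implies Claims 5 and 6. $\square$

Neither width can be lowered in general. Let $p\ge2$, let every $n_j\ge\rho$, and let $Z$ be the cyclic shift of the $n$ coordinates. For $0\le s\le\rho$, the permutation $Z^s$ moves exactly $s$ coordinates out of each block and $s$ into it. So every block row and column of $(Z^s)_{\rm off}$ has rank $s$. Taking $A=Z^{r_A}$ and $M=Z^{r_M}$ gives $(MA)^k=Z^\rho$ and $A(MA)^{k-1}=Z^\sigma$, which need widths $\rho$ and $\sigma$.

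## 3 Implementing the Kernel with a Shorter Message

In the one-round algorithm of [5], processor $j$ broadcasts both $V_j^Tx_{(j)}$ and $\hat V_j^Tx_{(j)}$. The second vector is unnecessary, because (2) with $\ell=2k$ holds for odd as well as even $t$. Throughout this section we keep the hypotheses of Theorem 1 and assume exact arithmetic. As in [5], matrices that depend only on $A$ and $M$ are precomputed, and a broadcast word is counted once.

### 3.1 Parallel Algorithm

Stack $C_{j,1},\dots,C_{j,2k}$ into one matrix $C_j$ with $n_j$ columns, and put
$$\rho_j=\operatorname{rank}C_j\le\min\big(n_j,\;k(r_A+r_M)\big).$$
Let the $\rho_j$ columns of $W_j$ be an orthonormal basis of the range of $C_j^T$. The derivation of (2) applies with $W_j$ in place of $V_j$. So, writing $Q_{i,t}=U_i$ for even $t$ and $Q_{i,t}=\hat U_i$ for odd $t$, we have
$$(E_t)_{ij}=Q_{i,t}H_{ij,t}W_j^T,\qquad H_{ij,t}\equiv Q_{i,t}^T(E_t)_{ij}W_j,\qquad 1\le t\le 2k.$$
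Since $F_t\cdots F_1x=D_t\cdots D_1x+E_tx$, the following algorithm computes the kernel.

> **Alg Short Message** (code for processor $i$)
>
> broadcast $w_{(i)}=W_i^Tx_{(i)}$, and receive $w_{(j)}$ for all $j\ne i$
>
> $q=x_{(i)}$
>
> for $t=1$ to $2k$
>
> $\qquad q=(F_t)_{ii}\,q$
>
> $\qquad$ output $q+Q_{i,t}\sum_{j=1}^pH_{ij,t}\,w_{(j)}\qquad$ ... block $i$ of $F_t\cdots F_1x$
>
> end for

### 3.2 Minimizing the Message Length

**Theorem 2.** *Fix $A$, $M$ and $k$. Consider a deterministic one-round algorithm in which processor $j$ initially knows no part of $x$ except $x_{(j)}$, and sends only the vector $L_jx_{(j)}$, for a fixed matrix $L_j$. Suppose that for every $x$, each processor $i$ outputs block $i$ of $Ax,MAx,\dots,(MA)^kx$ exactly. Then $L_j$ has at least $\rho_j$ rows. Alg Short Message attains this bound for every $j$.*

**Proof:** Let $x$ vanish outside block $j$ and satisfy $L_jx_{(j)}=0$. The other processors have the same data and messages as for the input $0$, so they output zeros. Hence all the vectors $y_t=F_t\cdots F_1x$, $0\le t\le 2k$, vanish outside block $j$.

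Since $y_{t-1}$ vanishes outside block $j$, the vector $(F_t-D_t)y_{t-1}$ is the part of $y_t$ outside block $j$, which is zero. So $y_t=D_ty_{t-1}=D_t\cdots D_1x$ for each $t$, and (1) gives $C_jx_{(j)}=0$. The null space of $L_j$ is therefore contained in that of $C_j$, and $\operatorname{rank}L_j\ge\rho_j$. Alg Short Message uses $L_j=W_j^T$, which has $\rho_j$ rows. $\square$

### 3.3 Summary of Communication Costs

The first two rows below come from Table 4 of [5].

| Algorithm | Rounds | Words broadcast by processor $j$ |
|---|---|---|
| Multiply by $A$ and $M$ in turn | $2k$ | $k(r_A+r_M)$ |
| One-round algorithm of [5] | $1$ | $2kr_A+(2k-1)r_M$ |
| Alg Short Message | $1$ | $\rho_j\le k(r_A+r_M)$ |

So going from $2k$ rounds to one need not increase the number of words broadcast. The corrections are still dense in general, and we claim no improvement in the order of the arithmetic cost, which [5] identifies as the main expense of the method.

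## 4 Related Work

The earlier work falls into three groups: matrix powers kernels, low-rank updates of matrix functions, and invariant subspace arguments.

Theorem 1, Property $S(r)$ and the form of the one-round algorithm all come from section 7.2 of [5]. Hoemmen [6] develops the Krylov methods that use such kernels. Knight, Carson and Demmel [7] give a communication-avoiding matrix powers algorithm for matrices that are sparse plus low rank. From the proof in [5] we keep only the two-sided projection in (3), which also ends the proof of their Lemma 5. The bound of $k(r_A+r_M)$ words could also be extracted from the nesting in their Lemma 6, although their algorithm does not do so.

The shortest other route to Theorem 1 that we know goes through low-rank updates. Bernstein and Van Loan [3] showed that a rank-one change in a matrix changes a degree $m$ rational function of it by rank at most $m$. Beckermann, Kressner and Schweitzer [2, Proposition 3.1 and Theorem 3.2] represent polynomial updates in a pair of Krylov bases, using the identity
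$$X^m-Y^m=\sum_{s=0}^{m-1}Y^{m-1-s}(X-Y)X^s .$$
Block and rational versions are in [1]. Casulli, Kressner and Robol [4, Proposition 2.2 and section 5] observe that block diagonal data give block diagonal Krylov bases, and apply this to symmetric hierarchically semiseparable matrices.

These papers concern functions of a single matrix. To deduce Theorem 1 from their results, one would first factor $MA-M_{\rm diag}A_{\rm diag}$ through block diagonal bases of width $r_A+r_M$. One would then expand the difference of powers, identify the two Krylov spaces, and treat the extra factor in $A(MA)^m$. Our replacement of one factor at a time is a close relative of that expansion. We use it only on vectors for which every term is zero, so neither the initial factorization nor the sum is formed, and one argument covers both families of products.

The counting idea is classical. In control theory, $C_j$ is the observability matrix of a time-varying system whose state is block $j$ and whose output is whatever leaves that block. Its null space is the unobservable subspace; see Wonham [9] for the time-invariant theory. The proof of Theorem 2 is the usual argument about indistinguishable states. In operator theory, the rank of $X_{{\rm off},*j}$ is the *defect* of block $j$ as an almost invariant subspace of $X$. Popov [8, Lemma 3.4] shows that the defect equals the codimension, within the subspace, of the vectors that are mapped back into it. That is the one-step form of our count. What this paper adds is the observation that the count, repeated along $A,M,A,\dots$ and then transposed, proves all eight claims of Theorem 1.
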